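# What Does the Server Fix? Collapse and Recovery in Semi-Supervised Federated Learning with Alternate Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In SemiFL, unlabeled clients train on strongly augmented, confidently pseudo-labeled data, and a labeled server fine-tunes their average after every round. We ask what the fine-tuning has to repair. For two Gaussian classes and unrestricted client models fitted at the population level, the answer is a single number, the intercept.

Without fine-tuning, training is governed by the geometric mean of the client densities. If this mean is unimodal, every nonzero initial intercept leads to a constant classifier, for every augmentation strength and confidence threshold. Averaging in the Bayes model with a small weight does not prevent this. For class means $\pm\mu$ and Dirichlet$(\alpha)$ label skew, the condition is $2\alpha(|\mu|^2-1)\le1$, and it is sharp.

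If the server instead refits only the intercept on $n$ labels, training reaches excess risk $O(1/n)$ from every positively correlated linear initialization, with a dimension-free constant. This takes $O(\alpha^{-1}\log n)$ rounds for $\alpha\le 1$, and no intercept rule that keeps the decision boundary near the data is faster in order.

## 1 Introduction

Semi-Supervised Federated Learning (SSFL) lets a server with few labels learn from clients with none. Diao, Ding and Tarokh [1] found that directly combining FedAvg [2] with FixMatch [3] can be worse than ignoring the clients. Their method, SemiFL, freezes pseudo-labels at the global model and alternates client training with server fine-tuning. In their label-skewed CIFAR10 ablation, replacing fine-tuning by parallel averaging lowers accuracy from 85% to 49%.

The theory in [1] covers one centralized pass of thresholding, augmentation and kernel regression. The algorithm repeats this pass hundreds of times and averages over clients in between. This raises a question: *when the pass is iterated across label-skewed clients, which errors do the clients remove by themselves, and which must the server remove?*

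We answer it for Gaussian mixtures. Our contributions are as follows.

- We show that model averaging can reverse low-density separation, and we find the exact Dirichlet parameter below which no augmentation strength or confidence threshold prevents collapse (Theorem 1).
- We show that the clients remove the remaining error once the intercept is controlled, and we determine the order of the rate (Theorem 2).
- We deduce a dimension-free risk bound for alternate training that holds for all sufficiently late rounds simultaneously (Theorem 3).

Section 2 reviews related work, Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. The Appendix contains the proofs.

## 2 Related Work

**Semi-Supervised Federated Learning.** Bae et al. [4] give further experimental evidence that interleaved server training controls stability. Choi et al. [5] use server labels to correct logit imbalance in open-set SSFL. We know of no earlier theorem that separates alternate training from parallel averaging in classification error.

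**Self-Training.** Oymak and Gulcu [6] analyze a linear averaging estimator on Gaussian mixtures. Kumar et al. [7] and Frei et al. [8] prove convergence of centralized linear self-training from an initial classifier with small error. The end-to-end guarantee of [8] uses $O(d)$ labels and sufficiently separated classes. Wei et al. [10] treat general models, but bound the error of a minimizer rather than the iterates.

The closest idea is due to Takahashi [9]. Using the nonrigorous replica method, he finds that under class imbalance, centralized linear self-training improves the direction but mishandles the intercept, and he proposes freezing the intercept. In our setting the classes are balanced overall, the instability is created by averaging, and the iterates are nonlinear.

**Techniques.** Averaging logits is logarithmic opinion pooling [13]. With one client and no confidence threshold, our update is a weighted Merriman–Bence–Osher step, and we borrow the use of comparison arguments from that literature (see [12]). The weight function in Appendix C adapts a device of Hairer and Mattingly [14].

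## 3 Method

### 3.1 Problem

Let $Y$ be uniform on $\{\pm1\}$ and $X\mid Y\sim N(Y\mu,I_d)$, where $d\ge2$ and $\theta=|\mu|>0$. A model is a logit function $G:\mathbb R^d\to\mathbb R$. The Bayes model is $G^*(x)=2\mu\cdot x$. We write $\mathcal R(G)$ for the excess classification error of $\operatorname{sign}G$.

Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density and $\phi=\phi_1$. A client with class proportion $\pi$ has density
$$p_\pi(y)=\pi\phi(y-\mu)+(1-\pi)\phi(y+\mu).$$
Let $\Pi$ be the distribution of $\pi$ over the active clients, and put
$$v(\Pi)=\int\pi(1-\pi)\,d\Pi .$$
Two-class Dirichlet skew is $\Pi=\mathrm{Beta}(\alpha,\alpha)$, for which $v=\alpha/(4\alpha+2)$.

Fix an augmentation strength $\sigma>0$ and a confidence threshold $\tau\in[1/2,1)$. Let $\kappa=\log(\tau/(1-\tau))$.

> **One round of client training**
>
> - *Step 1.* Given $G$, each client labels $A=\{G\ge\kappa\}$ positive and $B=\{G\le-\kappa\}$ negative, and discards the rest.
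> - *Step 2.* It adds $N(0,\sigma^2I)$ noise to the retained inputs and minimizes the population cross-entropy over all functions.
> - *Step 3.* The server averages the clients' logits.

The output is
$$\mathcal T_\Pi G(x)=\int\log\frac{\int_A\phi_\sigma(x-y)p_\pi(y)\,dy}{\int_B\phi_\sigma(x-y)p_\pi(y)\,dy}\,d\Pi(\pi).\tag{1}$$
Each client thus returns the logit of a Nadaraya–Watson estimate, the type of estimator analyzed in [1]. Step 3 is parameter averaging when the logit is linear in the parameters.

The initial model is $G_0(x)=w\cdot x+\beta_0$, with $|w|=1$ and $w\cdot\mu>0$. Choose coordinates so that $\mu=\theta e_1$ and $w=w_1e_1+w_2e_2$ with $w_2\ge0$. Put $L=w_2/w_1$. All iterates depend only on $(x_1,x_2)$, so we take $x\in\mathbb R^2$ from now on.

### 3.2 Theoretical Analysis of Parallel Averaging

Suppose $\Pi$ is *symmetric*, meaning invariant under $\pi\mapsto1-\pi$. We let the server contribute the exact Bayes model with weight $\omega$:
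$$G_{t+1}=(1-\omega)\mathcal T_\Pi G_t+\omega G^* .\tag{2}$$
The geometric mean of the client densities along the class axis is
$$\bar p(z)=\exp\int\log p_\pi(ze_1)\,d\Pi(\pi).$$

**Theorem 1.** *Let $\Pi$ be symmetric.*

*(a) Suppose $\bar p$ is nonincreasing on $[0,\infty)$. For every $\sigma,\tau,w$ there is $\omega_0>0$ such that, for all $\omega\in[0,\omega_0]$ and all $\beta_0\ne0$, the classification error of (2) tends to $1/2$.*

*(b) Suppose $4v(\Pi)\theta^2>1$, and let $z^*$ be the first positive critical point of $\bar p$. Let $\omega=0$, $w=e_1$ and $|\beta_0|<z^*$. For every $\tau$ and all sufficiently small $\sigma$, we have $\mathcal R(G_t)\to0$.*

*(c) For $\Pi=\mathrm{Beta}(\alpha,\alpha)$, case (a) applies if $2\alpha(\theta^2-1)\le1$, and case (b) applies otherwise.*

*Explanation of Theorem 1.* Pooling the data corresponds to $\Pi=\delta_{1/2}$, which falls under (b) whenever $\theta>1$. Averaging with true labels is also harmless under Dirichlet skew, because the client offsets $\log(\pi/(1-\pi))$ cancel. For $\theta>1$, collapse therefore comes from combining pseudo-labels with averaging.

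The mechanism is clearest for single-class clients. The geometric mean of $N(\mu,I)$ and $N(-\mu,I)$ is proportional to $N(0,I)$. It has a peak exactly where the pooled density has its valley, however far apart the classes are.

### 3.3 Alternate Training

Now let the server change only the intercept:
$$G_{t+1}=\mathcal T_{\Pi_t}G_t+\beta_{t+1}.\tag{3}$$
The distributions $\Pi_t$ may vary and need not be symmetric, which allows finite cohorts and partial participation.

Call the sequence *$\rho$-anchored* if every $G_t$ has a zero within distance $\rho$ of the origin. Define its *tilt* by $\lambda_t=\partial_2G_t/\partial_1G_t$. The initial tilt is $L$, and the Bayes model has tilt zero.

**Theorem 2.** *Let (3) be $\rho$-anchored. There are $c,C>0$, depending only on $\theta,\sigma,\tau,\rho$, with the following properties.*

*(a) If $v(\Pi_t)\ge v>0$ for all $t$, then $0\le\lambda_t(x)\le Le^{-cvt}(1+|x|)$ whenever $|G_t(x)|\le\kappa$.*

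*(b) If $\Pi_t=\mathrm{Beta}(\alpha,\alpha)$ for all $t$, with $\alpha\le1$, then $\mathcal R(G_t)\ge c\min\{1,L^2e^{-C\alpha t}\}$.*

A simple rule provides the anchor. The server holds $n\ge2$ i.i.d. labeled examples, independent of $w$ and the $\Pi_t$, and reuses them in every round. For each $t\ge0$ it chooses $\beta_t$ to minimize the perceptron loss
$$\sum_{i=1}^n\max\{0,-Y_iG_t(X_i)\}.\tag{4}$$

**Theorem 3.** *Suppose $v(\Pi_t)\ge v>0$ for all $t$. There is $C=C(\theta,\sigma,\tau)$ such that (3)–(4) satisfies*
$$\mathbb E\sup_{t\ge T}\mathcal R(G_t)\le\frac Cn,\qquad T=\frac Cv\log\big((1+L)n\big).$$
*Moreover, let $\delta\le1/2$, and let $w$ be the normalized sum of $Y_iX_i$ over $n_0\ge8\theta^{-2}\log(2/\delta)$ further examples. Then $w\cdot\mu>0$ and $L\le\sqrt{d/\delta}$ with probability at least $1-\delta$.*

*Explanation of Theorems 2 and 3.* Excess risk $\varepsilon$ needs $O(1/\varepsilon+\log(1/\delta))$ labels and $O(v^{-1}\log(d/(\delta\varepsilon)))$ rounds. The initial error may be arbitrarily close to $1/2$, and the pooled density need not have a valley. For fixed $L>0$, $\alpha\le1$ and small $\varepsilon$, Theorem 2(b) shows that the number of rounds is $\Theta(\alpha^{-1}\log(1/\varepsilon))$. Under alternate training, label skew therefore costs communication but leaves the order of the risk bound unchanged.

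## 4 Discussion

**Size of the threshold.** For $\theta>1$, the critical parameter is $\alpha_c=1/(2(\theta^2-1))$. Bayes errors of 10%, 5% and 1% give $\alpha_c\approx0.78$, $0.29$ and $0.11$. The multiclass experiments of [1] use $\alpha=0.3$ and $0.1$.

**Comparison with self-training guarantees.** Relative to [7, 8], we need no small initial error, no minimum separation and no linearity of the iterates, and we allow heterogeneous clients. On the other hand, [8] covers more noise distributions and bounds the unlabeled sample size. It is classical that few labels suffice once a mixture is identified [11]. Our point is that this generic procedure needs few labels without modeling the mixture.

**Limitations.** We treat two Gaussian classes, omit Mixup and batch normalization, and report no experiments. Appendix E shows that any fixed number of rounds is the limit of the empirical algorithm, but gives no rate in the client sample size. Our mechanism does not explain why parallel averaging also fails for IID clients in [1].

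## 5 Conclusion

In this model, averaged pseudo-label training corrects the orientation of the decision boundary but, beyond a sharp level of label skew, amplifies errors in its location. Refitting one scalar at the server removes the instability. Extending this description to many classes and to finite local training remains open.

# Appendix

## A Background

Let $\Phi$ be the standard normal distribution function. We use three known results.

- **Gaussian isoperimetry [15].** The $r$-neighborhood of a set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+r)$.
- **Sampford's inequalities [16].** The hazard function $\phi/(1-\Phi)$ is convex, and its derivative lies in $(0,1)$.
- **The DKW inequality [17].** An empirical distribution function satisfies $\mathbb P(\|F_n-F\|_\infty>r)\le2e^{-2nr^2}$.

### A.1 A formula for one round

Put $s=\sqrt{1+\sigma^2}$, $\gamma=\sigma/s$ and $h=\gamma^2\theta$. Define $\mathcal M$, $\Psi$ and $R$ by
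$$\mathcal M(\xi,\zeta)=\int\log\big(\pi e^\xi+(1-\pi)e^\zeta\big)\,d\Pi=\frac{\xi+\zeta}2+\Psi(\xi-\zeta),\qquad R=\tfrac12+\Psi'.$$
The partial derivatives of $\mathcal M$ are $R$ and $1-R$, both in $[0,1]$. Also $|\Psi'''|\le1$, $\Psi''(0)=v(\Pi)$, and
$$R'(D)=\int\frac{\pi(1-\pi)e^D}{(\pi e^D+1-\pi)^2}\,d\Pi\ \ge\ v(\Pi)e^{-|D|}.\tag{5}$$

For a standard Gaussian $Z\in\mathbb R^2$, let
$$P(m)=\mathbb P(m+\gamma Z\in A),\qquad N(m)=\mathbb P(m+\gamma Z\in B),\qquad Q=\log(P/N).$$
Given $x$, write $m=x/s^2$ and $m_\pm=m\pm he_1$. Since $\phi_\sigma(x-y)\phi(y\mp\mu)=\phi_s(x\mp\mu)\phi_\gamma(y-m_\pm)$, equation (1) becomes
$$\begin{aligned}\mathcal TG(x)={}&\mathcal M\big(\theta m_1+\log P(m_+),\,-\theta m_1+\log P(m_-)\big)\\&-\mathcal M\big(\theta m_1+\log N(m_+),\,-\theta m_1+\log N(m_-)\big).\end{aligned}\tag{6}$$
Let $D_P$ and $D_N$ be the first argument minus the second in these two terms.

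### A.2 Regular models

Let $\mathbf 1=(1,1)$, $W_1=2\sigma^2\theta+8\kappa\sigma s$ and $W=W_1+2\kappa$. Call a smooth $G$ *regular* if, for all $x$:

- $\partial_1G>0$, and $\lambda=\partial_2G/\partial_1G$ lies in $[0,L]$;
- $G(x+r\mathbf 1)\to\pm\infty$ as $r\to\pm\infty$;
- $G(x+W\mathbf 1)\ge G(x)+2\kappa$.

The model $G_0$ is regular. Regularity has three consequences.

**(F1)** Each level set is a curve $y(u)$ parametrized by $u=y_1-y_2\in\mathbb R$. Along it $|dy_1|+|dy_2|=du$ with both coordinates monotone, so $|u-u'|/\sqrt2\le|y(u)-y(u')|\le|u-u'|$.

**(F2)** If $G(y)=0$, then $A\supseteq y+W\mathbf 1+\mathbb R_+^2$ and $B\supseteq y-W\mathbf 1-\mathbb R_+^2$. Hence both curves $\Gamma_\pm=\{G=\pm\kappa\}$ pass within $\sqrt2W$ of $y$. Also $P,N\ge c(r)>0$ within distance $r$ of $y$, where $c(r)$ does not depend on $G$ or $L$.

**(F3)** Since $G$ is nondecreasing in direction $(L,-1)$, we have $G(x+(1+L)re_1)\ge G(x+r\mathbf 1)$ for $r\ge0$, and the reverse for $r\le0$. On each horizontal line, $G$ is therefore an increasing bijection onto $\mathbb R$. Its *band* $\{|G|\le\kappa\}$ on that line has length at most $\bar W=(1+L)W$.

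Let $\Gamma$ be the disjoint union of $\Gamma_+$ and $\Gamma_-$, each with measure $du$. If $\kappa=0$, these are two copies of one curve. For $y\in\Gamma_+$ define
$$\psi_r(y)=\frac{\phi_\gamma(y-m-re_1)}{P(m+re_1)},\qquad k=R(D_P)\psi_h+(1-R(D_P))\psi_{-h}.$$
On $\Gamma_-$ use $N$ and $D_N$ instead. Choose $D^*$ between $D_N$ and $D_P$ with $R(D_P)-R(D_N)=R'(D^*)(D_P-D_N)$, and set
$$j=2\theta R'(D^*)\int_{-h}^h\psi_r\,dr\ \ge0 .$$

**Lemma 1.** *For regular $G$,*
$$s^2\partial_1\mathcal TG(x)=\int_\Gamma\frac{k+j}{1+\lambda},\qquad s^2\partial_2\mathcal TG(x)=\int_\Gamma\frac{k\lambda}{1+\lambda}.\tag{7}$$

*Proof.* On a level curve, the unit normal $\nabla G/|\nabla G|$ times arc length equals $(1,\lambda)\,du/(1+\lambda)$. The divergence theorem gives
$$\nabla\log P(m+re_1)=\int_{\Gamma_+}\psi_r\frac{(1,\lambda)}{1+\lambda},\qquad-\nabla\log N(m+re_1)=\int_{\Gamma_-}\psi_r\frac{(1,\lambda)}{1+\lambda}.$$
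Differentiate (6) in $m$. The logarithms produce the terms with $k$. The terms $\pm\theta m_1$ produce $2\theta(R(D_P)-R(D_N))e_1$. This is the term with $j$, because $D_P-D_N=\int_{-h}^h\partial_1Q(m+re_1)\,dr$. ∎

**Lemma 2.** *For regular $G$,*
$$\mathbf 1\cdot\nabla Q\ge\frac1{2\gamma},\qquad Q(m-h\mathbf 1)\le\mathcal TG(x)\le Q(m+h\mathbf 1).\tag{8}$$
*For $0\le\omega\le1/2$ and any $\beta$, the model $(1-\omega)\mathcal TG+\omega G^*+\beta$ is regular, even with $W_1$ in place of $W$.*

*Proof.* The set $A-r\mathbf 1$ contains the $r$-neighborhood of $A$. Isoperimetry gives $\mathbf 1\cdot\nabla P\ge\phi(\Phi^{-1}(P))/\gamma$. By concavity of $\phi\circ\Phi^{-1}$, this is at least $P/(2\gamma)$ when $P\le1/2$. The same argument applies to $-\mathbf 1\cdot\nabla N$. Since $P+N\le1$, the first claim follows.

Each client's logit lies between $Q(m_-)$ and $Q(m_+)$, by the mediant inequality. As $Q$ is nondecreasing in both coordinates, the second claim follows.

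Together they give
$$\mathcal TG(x+r\mathbf 1)-\mathcal TG(x)\ge\frac{r-2\sigma^2\theta}{2\sigma s}\qquad(r\ge2\sigma^2\theta).$$
This proves the last two conditions of regularity. Lemma 1 proves the first. ∎

All iterates considered below are therefore regular.

## B Proof of Theorem 1

We first find the direction in which a vertical band moves. We then compare a tilted model with a vertical one on a half-plane that grows exponentially.

Since $\Pi$ is symmetric, $\mathcal M$ is symmetric and strictly increasing in each argument, and $\Psi$ is even. The update (2) commutes with $G\mapsto-G(-\,\cdot)$, so we may assume $\beta_0\le0$. Direct calculation gives
$$(\log\bar p)'(z)=2\theta\Psi'(2\theta z)-z .\tag{9}$$

### B.1 The motion of a vertical band

For $b\ge0$, let $H_{z,b}(x_1)$ be the right side of (1) with $A=\{y_1\ge z+b\}$ and $B=\{y_1\le z-b\}$. It is smooth in $(z,b,x_1)$. Define
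$$E(z,b,b')=H_{z,b}(z+b')+H_{z,b}(z-b').$$
The sign of $E$ locates the new band. Indeed, if an increasing function $f$ has a band with center $z'$ and half-width $b'$, then
$$z\mapsto f(z+b')+f(z-b')\ \text{ is increasing and vanishes at }z'.\tag{10}$$

**Lemma 3.** *(a) If $\bar p$ is nonincreasing on $[0,\infty)$, there is $\eta>0$ such that $E(z,b,b')\le-\eta z$ for all $z>0$ and $b,b'\in[0,\bar W]$.*

*(b) If $4v(\Pi)\theta^2>1$ and $0<\bar z<z^*$, then for each sufficiently small $\sigma$ there is $\eta>0$ such that $E(z,b,b')\ge\eta z$ for all $z\in[0,\bar z]$ and $b,b'\in[0,W_1]$.*

*Proof.* We work in one dimension. For either choice of sign, let $\nu(du)=\phi_\sigma(u\mp b')\mathbb 1\{u\ge b\}\,du$, and put
$$g(r)=\log\int\phi(u-r)\,\nu(du),\qquad\Xi(z)=\mathcal M\big(g(\theta-z),g(-\theta-z)\big).$$
The averaged log-numerator of $H_{z,b}(z\pm b')$ is $\Xi(z)$. By symmetry of $\Pi$, the averaged log-denominator of $H_{z,b}(z\mp b')$ is $\Xi(-z)$. Hence $E$ is the sum of $\Xi(z)-\Xi(-z)$ over the two signs, and it suffices to bound each summand.

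Let $\Lambda(r)=g(r)+r^2/2$. Then $\Lambda'(r)$ and $\Lambda''(r)$ are the mean and variance of $N(\gamma^2r\pm b'/s^2,\gamma^2)$ conditioned on $[b,\infty)$. Thus $\Lambda'>0$. By Sampford's inequalities, $\Lambda''$ is nondecreasing and lies in $(0,\gamma^2)$. It follows that
$$J(r)=g(r)-g(-r)=\Lambda(r)-\Lambda(-r)$$
is increasing and convex on $[0,\infty)$, with $J(0)=0$.

For $0<z\le\theta$, set
$$S=\frac{J(\theta+z)+J(\theta-z)}2,\qquad U=\frac{J(\theta+z)-J(\theta-z)}2,$$
$$\Delta=\frac12\int_{-z}^z\int_{-\theta}^\theta\big(1-\Lambda''(r-r')\big)\,dr\,dr' .$$
The two arguments of $\mathcal M$ in $\Xi(\pm z)$ differ by $S\pm\Delta$. Therefore
$$\Xi(z)-\Xi(-z)=\Psi(\Delta+S)-\Psi(\Delta-S)-U.\tag{11}$$

*Part (a).* By (9), the hypothesis says that $\Psi'(D)\le D/(4\theta^2)$ for $D\ge0$. Let $q=\min_{|r|\le2\theta}\Lambda''(r)>0$. Integrating $\Psi'$ from $|\Delta-S|$ to $\Delta+S$ gives
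$$\Psi(\Delta+S)-\Psi(\Delta-S)\le\frac{S\Delta}{2\theta^2}\le(1-q)\frac{Sz}\theta .$$
Convexity of $J$ gives $(\theta-z)J(\theta+z)\ge(\theta+z)J(\theta-z)$, which is $U\ge Sz/\theta$. It also gives $S\ge J(\theta)$. Hence (11) is at most $-qJ(\theta)z/\theta$.

For $z\ge\theta$, compare
$$\Xi(-z)=\mathcal M\big(g(z+\theta),g(z-\theta)\big)\quad\text{with}\quad\Xi(z)=\mathcal M\big(g(-z-\theta),g(\theta-z)\big).$$
The arguments differ by $J(z+\theta)>0$ and $J(z-\theta)\ge0$. So $\Xi(-z)-\Xi(z)$ is positive, and it is at least $J(z-\theta)\ge2\Lambda'(0)(z-\theta)$. This gives a linear bound for $z\ge2\theta$, and compactness gives one on $[\theta,2\theta]$. By continuity, all constants are uniform in $b,b'\in[0,\bar W]$.

*Part (b).* By (9) and $|\Psi'|<1/2$, we have $z^*<\theta$, so (11) applies. As $\sigma\to0$, we have $b,b'=O(\sigma)$. The conditioned normal law then has mean $a:=\Lambda'(0)\asymp\sigma$. Since $\Lambda''\le\sigma^2$, we get $\Lambda'=a(1+O(\sigma))$ on $[-2\theta,2\theta]$. Thus
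$$S=2a\theta(1+O(\sigma)),\qquad U=2az(1+O(\sigma)),\qquad\Delta=2\theta z(1+O(\sigma^2)).$$
As $\Psi'$ is odd,
$$\Psi(\Delta+S)-\Psi(\Delta-S)=\int_{-S}^S\int_0^\Delta\Psi''(r+r')\,dr'\,dr=2S\Psi'(\Delta)+O(S^2\Delta).$$
So (11) equals $2a\big[(\log\bar p)'(z)+O(\sigma z)\big]$. The ratio $(\log\bar p)'(z)/z$ is positive on $(0,\bar z]$ and tends to $4v(\Pi)\theta^2-1>0$ at zero. The claim follows. ∎

### B.2 Proof of part (a)

Take $\omega_0=\min\{1/2,\eta/(16\theta)\}$ and $\beta_0<0$. Let $z_t$ and $b_t\le\bar W$ be the center and half-width of the band of $G_t(\cdot,s^t)$. Assume first that $L>0$. Constants in this subsection do not depend on $t$.

*Step 1: $z_t\ge e^{-Ct}$ for all large $t$.* Let $G_t^\circ$ be the iterates started with intercept zero. They are odd functions. Let $\mathcal K$ be the disk of radius $\bar W+3$ about the origin.

By (F2), (6) and $|\nabla P|,|\nabla N|\le1/\gamma$, the gradients of $G_t^\circ$ are uniformly bounded on $\mathcal K$. The disk contains an arc of $\Gamma_+$ of unit parameter length, and $k\ge c$ on that arc whenever $x\in\mathcal K$. Since $\lambda/(1+\lambda)=\partial_2G/(\partial_1G+\partial_2G)$, equation (7) gives
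$$\min_{\mathcal K}\partial_2G^\circ_{t+1}\ge c\min_{\mathcal K}\partial_2G^\circ_t .$$
Hence $\partial_2G_t^\circ\ge w_2c^t$ on $\mathcal K$.

By (6), translating $G$ by $re_2$ translates $\mathcal TG$ by $s^2re_2$, and $G^*$ is invariant under these translations. So $G_t(x)=G_t^\circ(x-s^{2t}re_2)$ with $r=-\beta_0/w_2>0$. For large $t$ we have $s^t-s^{2t}r\le-1$. The two derivative bounds then give, for $|x_1|\le\bar W+1$,
$$G_t(x_1,s^t)\le G_t^\circ(x_1,-1)\le G_t^\circ(x_1-e^{-Ct},0).$$
The band of $G_t^\circ(\cdot,0)$ is centered at zero, so $z_t\ge e^{-Ct}$.

*Step 2: $z_t\to\infty$.* Fix $\bar z>0$ and put $z=\min\{z_t,\bar z\}$. Consider the half-plane $\{y_2\le s^t\}$. There, monotonicity in $y_2$ shows that $A$ lies in $\{y_1\ge z+b_t\}$ and that $B$ contains $\{y_1\le z-b_t\}$.

When $x_2=s^{t+1}$, the points $m_\pm+\gamma Z$ fall outside this half-plane with probability
$$\epsilon_t=\Phi\big(-(s-1)s^{t-1}/\gamma\big).$$
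For bounded $x_1$, the two vertical half-planes have probabilities bounded below. So (6) gives, for large $t$,
$$G_{t+1}(x_1,s^{t+1})\le(1-\omega)H_{z,b_t}(x_1)+2\omega\theta x_1+C\epsilon_t .$$
Sum the right side over $x_1=(1+\eta')z\pm b_{t+1}$, where $0<\eta'\le1$. By Lemma 3(a) and smoothness of $H$, the sum is at most
$$-\tfrac12\eta z+4\omega\theta z+C\eta'z+2C\epsilon_t .$$
By Step 1, $\epsilon_t=o(z)$. The sum is therefore negative for a small fixed $\eta'=\eta'(\bar z)$ and all large $t$. By (10),
$$z_{t+1}\ge(1+\eta')\min\{z_t,\bar z\}.$$
Since $\bar z$ is arbitrary, $z_t\to\infty$. If $L=0$, the same recursion holds from $t=0$, with $\epsilon_t=0$ and $z_0=-\beta_0>0$.

Finally, $G_t<0$ on $\{x_1<z_t-\bar W,\ x_2\le s^t\}$. Every point eventually lies in this set, so the error tends to $1/2$. ∎

### B.3 Proof of parts (b) and (c)

In (b), $G_{t+1}=H_{z_t,b_t}$, and Lemma 2 gives $b_t\le W_1$ for $t\ge1$. For $z\ge0$ we have $H_{z,b}\le H_{0,b}$, and $H_{0,b}$ is odd. So $z_t\ge0$ for all $t$, by (10).

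Fix $\bar z\in(z_0,z^*)$. In the first round $Q$ is odd about $z_0$. Hence (8) and (10) give $z_1\le s^2z_0+\sigma^2\theta$, which is below $\bar z$ for small $\sigma$. For $t\geq1$, Lemma 3(b), smoothness of $H$ and (10) give $z_{t+1}\le(1-\eta')z_t$ for some $\eta'>0$. Thus $z_t\to0$. By continuity and compactness in $b$, the zero of $H_{z_t,b_t}$ tends to zero. This proves (b).

For (c), the variable $\ell=\log(\pi/(1-\pi))$ has density $f(\ell)\propto\cosh(\ell/2)^{-2\alpha}$. The function $\Psi''$ is the convolution of $f$ with the logistic density. Both factors are positive mixtures of indicators of centered intervals, so the convolution is largest at zero. Hence $\Psi'(D)\le vD$ for $D\ge0$. By (9), case (a) applies when $4v\theta^2\le1$. With $v=\alpha/(4\alpha+2)$, this is the stated inequality. ∎

## C Proof of Theorem 2

By Lemma 1, the new tilt is an average of old tilts, damped by $j$. Near the origin the damping is of order $v$. Far away it may be weak, but the average is then taken closer to the origin. A linear weight combines the two effects. Constants here depend only on $\theta,\sigma,\tau,\rho$.

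*Step 1: localization.* Apply Appendix A to $G=G_t$. Evaluate (3) at a zero of $G_{t+1}$ in the disk of radius $\rho$. By (F2) and (8), $|\beta_{t+1}|\le C$.

Now fix $x$ with $|G_{t+1}(x)|\le\kappa$, so that $|\mathcal TG_t(x)|\le C$. Write $m=y^0+r\mathbf 1$ with $G_t(y^0)=0$. By (F2), $|Q(y^0)|\le C$, and then (8) forces $|r|\le C$.

Consequently, $P,N\ge c$ on the segment $[m_-,m_+]$, and both curves pass within distance $C$ of $m$. By (F1) and Gaussian decay, there is $C_1\ge1$ with
$$c\le\int_\Gamma k\le C,\qquad\int_\Gamma k\,|y-m|\le C_1\int_\Gamma k .\tag{12}$$
Put $\rho_1=2C_1/\gamma^2$. If $|x|\le\rho_1$, then $|D^*|\le C$, so $R'(D^*)\ge cv$ by (5). Integrating over a unit arc near $m$ gives, for some $c_2\in(0,1]$,
$$\int_\Gamma\frac j{1+|y|}\ge c_2v\int_\Gamma k\qquad(|x|\le\rho_1).\tag{13}$$

*Step 2: the upper bound.* Let $\epsilon=c_2v/(2C_1)\le1$ and $V(y)=1+\epsilon|y|$. Suppose $\lambda_t\le aV$ on $\{|G_t|\le\kappa\}$. The ratio of the second integral in (7) to the first is increasing in $\lambda$, so
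$$\lambda_{t+1}(x)\le\int_\Gamma\frac{k\,aV}{1+aV}\Big/\int_\Gamma\frac{k+j}{1+aV}.$$
Let $I=\int k/(1+aV)$ and $\bar V=\int kV/\int k$. The functions $V$ and $1/(1+aV)$ are oppositely ordered, so Chebyshev's association inequality bounds the numerator by $a\bar VI$.

The denominator is at least $I$. If $|x|\le\rho_1$, it is at least $(1+c_2v)I$. This follows from (13) and
$$1+a\le1+aV\le(1+a)(1+|y|).$$
Since $|m|=(1-\gamma^2)|x|$, equation (12) gives $\bar V\le V(x)+\epsilon(C_1-\gamma^2|x|)$. Therefore
$$\lambda_{t+1}(x)\le aV(x)\cdot\begin{cases}\dfrac{1+c_2v/2}{1+c_2v},&|x|\le\rho_1,\\[2mm]1-\epsilon\gamma^2/4,&|x|>\rho_1.\end{cases}$$
The second case uses $C_1\le\gamma^2|x|/2$ and $V(x)\le2|x|$. Both factors are at most $1-cv$. Induction from $a=L$ proves (a).

*Step 3: the lower bound.* The density $f$ in B.3 satisfies $|f'|\le\alpha f$. Differentiate
$$R(D)=\int\frac{f(\ell-D)}{1+e^{-\ell}}\,d\ell$$
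and the corresponding formula for $1-R$. This gives $R'\le\alpha\min\{R,1-R\}$.

By Step 1, $|D_P-D_N|\le C$. Since $\alpha\le1$, it follows that $R'(D^*)\le C\alpha\min\{R(D),1-R(D)\}$ for $D=D_P$ and $D=D_N$. The Gaussian form of $\psi_r$ and $P,N\ge c$ give $\psi_r\le C(\psi_h+\psi_{-h})$ for $|r|\le h$. Hence $j\le C\alpha k$. By (7) and induction,
$$\lambda_t\ge a_t:=L(1+C\alpha)^{-t}\quad\text{on }\{|G_t|\le\kappa\}.$$

The decision boundary is a graph $x_1=\chi(x_2)$ with $\chi'=-\lambda_t\le-a_t$. So either $\chi\le-a_t$ on $[1,\infty)$, or $\chi\ge a_t$ on $(-\infty,-1]$. Part (b) now follows from the standard identity
$$\mathcal R(G)=\int_{\{x_1G(x)<0\}}|\tanh(\theta x_1)|\,p_{1/2}(x)\,dx.\tag{14}$$
∎

## D Proof of Theorem 3

The perceptron rule matches the predicted and observed class counts. This anchors the sequence. Once the boundary is nearly vertical, it also fixes the boundary's location.

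Let $n_-$ be the number of negative labels. The one-sided derivatives of (4) in the intercept show that every minimizer satisfies
$$\#\{i:G_t(X_i)<0\}\le n_-\le\#\{i:G_t(X_i)\le0\}.\tag{15}$$
Put $\rho=\theta+3$. By Hoeffding's inequality and Gaussian tails, the following hold with probability at least $1-Ce^{-cn}$:

- $n/4\le n_-\le3n/4$;
- more than $3n/4$ of the planar points $X_i$ have norm at most $\rho$;
- $|X_{i,2}|\le\sqrt n$ for every $i$.

Work on this event. By (15), the disk of radius $\rho$ contains a point with $G_t\ge0$ and a point with $G_t\le0$. So the whole sequence is $\rho$-anchored.

Let $t\ge T$, with $C$ chosen so that $Le^{-cvT}\le n^{-2}$. By Theorem 2(a), the boundary $x_1=\chi(x_2)$ satisfies
$$|\chi'(u)|\le n^{-2}(1+|\chi(u)|+|u|).$$
It passes through a point $(z,u_0)$ of the disk. Gronwall's inequality gives $|\chi(u)-z|<C/n$ for $|u|\le\sqrt n$.

Let $F$ be the distribution function of the first coordinate, and let $F_n$ be its empirical version. By (15),
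$$F_n(z-C/n)\le n_-/n\le F_n(z+C/n).$$
We have $F(0)=1/2$ and $F'\le1$, and $F'\ge c$ on $[-\rho,\rho]$. Hence
$$|z|\le C\big(\|F_n-F\|_\infty+|n_-/n-1/2|+1/n\big).$$
The right side does not depend on $t$, and its second moment is at most $C/n$ by the DKW inequality. By (14),
$$\mathcal R(G_t)\le C(|z|+1/n)^2+2e^{-n/2}.$$
Taking the supremum over $t\ge T$, then expectations, and adding the probability of the exceptional event proves the risk bound.

For the initialization, $w$ is proportional to $\sqrt{n_0}\,\mu+Z$ with $Z\sim N(0,I_d)$. With probability at least $1-\delta/2$, its component along $\mu$ is at least $\sqrt{n_0}\,\theta/2\ge\sqrt2$. By Markov's inequality, $|Z|^2\le2d/\delta$ with probability at least $1-\delta/2$. On both events, $L\le\sqrt{d/\delta}$. ∎

## E Finite Client Samples

Suppose there are finitely many clients, each holding $n_{\rm u}$ i.i.d. points that it reuses in every round. Replace $p_\pi(y)\,dy$ in (1) by the client's empirical measure. This gives the exact minimizer of its empirical cross-entropy, averaged over the augmentation. Fix a labeled sample containing both classes, and use the midpoint of the minimizers of (4). Call the resulting iterates $\hat G_t$.

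For each fixed $t$, almost surely $\hat G_t\to G_t$ locally uniformly as $n_{\rm u}\to\infty$. Since $\{G_t=0\}$ is null, it follows that $\mathcal R(\hat G_t)\to\mathcal R(G_t)$.

We prove the convergence by induction, starting from $\hat G_0=G_0$. For any ball $\mathcal K$ and $\epsilon>0$, the pseudo-labels of $\hat G_t$ and $G_t$ eventually agree outside
$$\mathcal K^c\cup\{\,||G_t|-\kappa|\le\epsilon\}.$$
This set can be given arbitrarily small probability, because level sets of $G_t$ are null. The kernel is bounded and Lipschitz. The strong law of large numbers therefore gives locally uniform convergence of every numerator and denominator in (1) to its positive limit. Finally, by (15), the intercept is minus the average of two order statistics of the aggregated logits on the labeled sample, so it converges as well. ∎
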